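# The Order of Adam's Betas Decides Its Stability in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam is the usual optimizer for adversarial training, although it contains none of the devices known to stabilize learning in games. We determine its global behavior on bilinear zero-sum games when the momentum hyperparameters are held fixed in the standard range $\beta_1<\sqrt{\beta_2}$. For almost every payoff matrix, of any size, the outcome is decided by which beta is larger. If $\beta_1<\beta_2$, then from every initial point the last iterate enters and remains in an $O(\eta)$ neighborhood of the equilibria, where $\eta$ is the step size. With suitably decaying steps and no stability constant it converges exactly, and even linearly. These guarantees extend to convex–concave games with a generic square bilinear coupling. If $\beta_1>\beta_2$, every trajectory that starts outside an $O(\eta)$ neighborhood escapes to infinity, and neither alternating updates nor optimism prevents this. The constant-step rates in both directions are tight.

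## 1 Introduction

Generative adversarial networks are commonly trained by letting both players run Adam [1]. Typical choices of $(\beta_1,\beta_2)$ are $(0.5,0.999)$ [2] and $(0,0.9)$ [3], and they stay fixed throughout training. The theory of games gives little reason to expect this to work. Simultaneous gradient descent–ascent already spirals outward on $\min_x\max_y xy$. The standard remedies are extragradient steps, optimism and averaging, and each has been built into Adam for that reason [4, 5].

For Adam itself, the available evidence points in two directions. It behaves unexpectedly well on cycling problems [6], yet the equilibrium of a bilinear game is linearly unstable under Adam for all betas and step sizes [7]. Linearization describes only an infinitesimal neighborhood of the equilibrium, so the global question has remained open: for which fixed $(\beta_1,\beta_2)$, if any, does Adam approach the solution of a bilinear game?

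The answer is governed by the difference between the mean ages of Adam's two moving averages,

$$\kappa:=\frac{\beta_2}{1-\beta_2}-\frac{\beta_1}{1-\beta_1}.$$

An outdated numerator delays the update, which destabilizes a game. An outdated denominator lengthens the step when a gradient coordinate is growing and shortens it when the coordinate is shrinking, so it acts as a prediction. Near a sign change of the coordinate, both effects are amplified by a factor $\log(1/\eta)$. This lets their difference dominate every other discretization effect.

We prove the following results.

1. In Sections 3.1 and 3.2, we show that the $\ell_1$ norm of the gradient drifts in the direction of $-\kappa$. The estimates hold over arbitrarily long horizons and assume nothing about how often gradient coordinates change sign.

2. In Section 3.3, we obtain global last-iterate guarantees for every fixed pair $\beta_1<\beta_2$. From a fixed initial point, Adam reaches an $O(\eta)$ neighborhood of the equilibria in $O(\eta^{-2}/\log(1/\eta))$ steps. This holds for almost every bilinear game. It also holds for $\varphi(x)+x^\top Ay-\psi(y)$ with almost every square $A$ and all convex $C^2$ functions $\varphi,\psi$ with bounded Hessians.

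3. For $\beta_1>\beta_2$, we show that on almost every bilinear game the distance to the equilibria grows at least like $\eta\sqrt{t\log t}$.

4. Both conclusions survive arbitrary gradient perturbations of size $O(\eta)$. They therefore cover alternating updates, bounded delays and Optimistic Adam.

5. On the game $xy$, both rates are attained, and simultaneous Adam also diverges when $\beta_1=\beta_2$. The condition $\beta_1<\beta_2$ is thus exact.

### 1.1 Related Work

**Adam in games.** The closest work is by Feng, Ou and Wang [7]. They derive a differential equation for Adam descent–ascent and conclude in their Corollary 4.6 that the method diverges on bilinear games for all hyperparameters. That conclusion comes from the Jacobian at the equilibrium. Our results show that, on generic games, the instability is confined to an $O(\eta)$ neighborhood when $\beta_1<\beta_2$ and is global when $\beta_1>\beta_2$. They also argue qualitatively, with supporting GAN experiments, that small $\beta_1$ and large $\beta_2$ favor a small $\ell_1$ gradient norm. Theorem 3.2 proves a global statement of this kind. Earlier, Gemp and McWilliams [6] drew attention to Adam's good behavior on cycles. Other analyses use separated time scales [8], prove one-sided convergence for Adam-type methods [9], or replace Adam by normalized descent–ascent [10].

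**Memory corrections.** In minimization, the coefficient $\kappa$ and its link to the $\ell_1$ gradient norm were identified by Cattaneo, Klusowski and Shigida [11], and developed through memory removal by Cattaneo and Shigida [12, 13]. We use their technique of expanding the history around the current iterate. Their trajectory bounds cover $O(1/\eta)$ steps, with constants that deteriorate as the stability constant $\epsilon$ tends to zero. We need longer horizons and allow $\epsilon=0$, so we prove the required expansion directly.

**Fictitious play.** For small steps, Adam resembles sign descent [14], which on a bilinear game is fictitious play over two cubes. Our induction on the number of coordinates that come near zero is modeled on Robinson's convergence proof for fictitious play [15]. Bounded energy for an explicitly optimistic form of fictitious play was proved for two-strategy games in [16].

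## 2 Framework

We first describe the games and the algorithm. A two-dimensional example then shows the mechanism and the obstacle that arises in higher dimension.

**Games and gradients.** One player minimizes $f(x,y)$ over $x\in\mathbb R^p$, and the other maximizes it over $y\in\mathbb R^q$. Write $z=(x,y)$, $d=p+q$, $[d]=\{1,\dots,d\}$ and

$$F(z):=\big(\nabla_xf(z),\,-\nabla_yf(z)\big).$$

The *equilibria* are the zeros of $F$, and $D(z)$ is the Euclidean distance from $z$ to this set. The game is *bilinear* if $f$ equals $x^\top Ay$ plus an affine function. If such a game has an equilibrium $z^*$, then

$$F(z)=J_A(z-z^*),\qquad J_A:=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}.$$

**Nondegeneracy.** The following condition is an analogue for cubes of the usual nondegeneracy of matrix games.

**Definition 2.1.** A matrix $A\in\mathbb R^{p\times q}$ is *nondegenerate* if:

(i) all its minors of order $\min\{p,q\}$ are nonzero;

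(ii) for $B\in\{A,A^\top\}$ and every vector $w$ with at least one entry in $\{\pm1\}$, the number of zero entries of $Bw$ is at most the number of entries of $w$ outside $\{\pm1\}$.

The nondegenerate matrices contain an open set of full Lebesgue measure. Indeed, if (ii) fails, then $\det[B_{I,K},\,B_{I,K^c}\sigma]=0$ for some proper subset $K$ of the columns, some set $I$ of $|K|+1$ rows and some sign vector $\sigma$. These determinants and the minors in (i) form a finite family of nonzero polynomials in $A$. Every invertible diagonal matrix is also nondegenerate.

**Assumption 2.2.** The function $f$ is $C^2$, convex in $x$ and concave in $y$. It has an equilibrium and satisfies $\|\nabla^2f\|\le L$. The mixed Hessian $\nabla^2_{xy}f$ takes values in a compact convex set $\mathcal A$ of nondegenerate matrices. Either $p=q$ or $f$ is bilinear.

For $f=\varphi(x)+x^\top Ay-\psi(y)$ one can take $\mathcal A=\{A\}$. No strong convexity is required.

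**The algorithm.** Operations on vectors are coordinatewise.

**Definition 2.3 (Adam [1], with perturbed gradients).** Fix $\epsilon\ge0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. Starting from $z_0$, set

$$g_t=F(z_t)+\xi_t,\qquad u_t=\frac{\sum_{k=0}^t\mu_{t,k}\,g_k}{\sqrt{\sum_{k=0}^t\nu_{t,k}\,g_k^2+\epsilon}},\qquad z_{t+1}=z_t-\eta_tu_t,$$

where $0/0:=0$ and

$$\mu_{t,k}=\frac{(1-\beta_1)\beta_1^{t-k}}{1-\beta_1^{t+1}},\qquad \nu_{t,k}=\frac{(1-\beta_2)\beta_2^{t-k}}{1-\beta_2^{t+1}}.$$

The case $\xi_t=0$ is simultaneous Adam with bias correction. Since $\mu_{t,k}\le\beta_1^{t-k}$ and $\nu_{t,k}\ge(1-\beta_2)\beta_2^{t-k}$, the Cauchy–Schwarz inequality gives

$$\|u_t\|_\infty\le U:=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}.\tag{1}$$

**Assumption 2.4.** Let $\beta:=\max\{\beta_1,\beta_2\}$. For some $\Lambda\ge1$ and all $0\le k\le t$,

$$\|\xi_t\|_\infty\le\Lambda\eta_t,\qquad \epsilon\le\Lambda^2\eta_t^2,\qquad 0<\eta_t\le\eta_{t-k}\le\Lambda\beta^{-k/4}\eta_t .$$

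The last condition holds for constant steps, polynomial decay and slow geometric decay. The second forces $\epsilon=0$ when the steps tend to zero.

The perturbations $\xi_t$ may be adversarial. By (1), evaluating the second player's gradient at $(x_{t+1},y_t)$ is such a perturbation, and so is a bounded delay. Optimistic Adam [4] uses gradients at $w_t$ and sets $w_{t+1}=w_t-2\eta u_t+\eta u_{t-1}$. It takes the above form in the variable $z_t=w_t+\eta u_{t-1}$.

Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $f,\beta_1,\beta_2,\Lambda$.

### 2.1 Warm-up: The Game $xy$

This subsection is informal and is not used in the proofs. Take a constant step and $\xi_t=0$. When $|g_{t,j}|\gg\eta$, expanding both averages around the current gradient gives

$$u_{t,j}\approx\operatorname{sign}g_{t,j}+\kappa\,\frac{g_{t+1,j}-g_{t,j}}{|g_{t,j}|}.$$

Skew-symmetry of $J_A$ gives $\langle u_t,g_{t+1}-g_t\rangle=0$, and hence

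$$\|g_{t+1}\|_1-\|g_t\|_1\approx-\kappa\sum_j\frac{(g_{t+1,j}-g_{t,j})^2}{|g_{t,j}|}.$$

On $f=xy$, the gradient travels around an $\ell_1$ sphere, and each coordinate moves by about $\eta$ per step. Over a quarter-turn, the right side is a harmonic sum with value about $-2\kappa\eta\log(\|g\|_1/\eta)$. The expansion fails during the few steps next to an axis, but these contribute only $O(\eta)$.

In higher dimension, some coordinates may oscillate within $O(\eta)$ of zero for a long time. A step-by-step estimate then has an error of order $\eta$ at every step, against a signal of order $\eta^2$. Other coordinates may oscillate at intermediate scales.

### 2.2 Summary

The proof has three steps.

1. **Balancing the energy over a window.** We use skew-symmetry once for a whole time interval. An oscillating coordinate then costs only its size at the two endpoints.
2. **Accounting for sign changes.** We choose the windows recursively, so that logarithmic gains pay for all endpoint costs.
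3. **Convergence and divergence.** We iterate the resulting drift estimate.

## 3 Adam with Fixed Betas in Zero-Sum Games

Assumptions 2.2 and 2.4 are in force from now on. We state the first two steps here for bilinear games and a constant step $\eta$. Their full versions are in Appendix A.

### 3.1 Step 1: Balancing the Energy over a Window

Call coordinate $j$ *calm* on $[a,b]$ if $\sum_{t=a}^b(\eta/g_{t,j})^2$ is at most a small constant, specified in Appendix A.

**Theorem 3.1 (Energy balance, simplified version).** Let $a<b$ and $r\ge1$. If every coordinate is either calm on $[a,b]$ or at most $r\eta$ in modulus at both endpoints, then

$$\|g_b\|_1-\|g_a\|_1=-\frac{\kappa}{b-a}\sum_{j\text{ calm}}\big(|g_{b,j}|-|g_{a,j}|\big)\log\frac{|g_{b,j}|}{|g_{a,j}|}+O(r\eta).$$

Every summand is nonnegative, and the error does not depend on the length of the window. The full version is Theorem A.1, proved in Appendix B.

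### 3.2 Step 2: Accounting for Sign Changes

Nondegeneracy forces the calm coordinates to move at speed $\Omega(\eta)$ while the others stay small. A coordinate that travels between the scale $\eta$ and a much larger scale therefore produces a large logarithm on some subwindow. An induction on the number of coordinates that are not calm shows that these gains outweigh all the errors.

**Theorem 3.2 (Drift, simplified version).** Suppose $\beta_1\ne\beta_2$ and $\|g_a\|_1\ge C\eta$. After $O(\|g_a\|_1/\eta)$ further steps, $\|g_t\|_1$ has changed by at least $c\eta\log(\|g_a\|_1/\eta)$. The change is a decrease if $\beta_1<\beta_2$ and an increase if $\beta_1>\beta_2$.

The full version is Theorem A.2, proved in Appendix C.

### 3.3 Step 3: Convergence and Divergence

The next two theorems are the main results. They are proved in Appendix D.

**When $\beta_1$ is smaller than $\beta_2$.** The drift points toward the equilibria, and the curvature of a convex–concave game can only help.

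**Theorem 3.3 (Convergence).** Let $\beta_1<\beta_2$, and let $z_0$ and $\eta>0$ be arbitrary.

(a) Let $\eta_t=\eta$ and $N:=2+D(z_0)/\eta$. Then $D(z_t)\le CN\eta$ for all $t$, and

$$D(z_t)\le C\eta\qquad\text{for all }t\ge CN^2/\log N.$$

(b) If $\eta_t=\eta(t+1)^{-\alpha}$ with $0<\alpha\le1/2$, then $D(z_t)\to0$.

(c) There is $\lambda_0<1$, depending also on $z_0$ and $\eta$, with the following property. If $\eta_t=\eta\lambda^t$ with $\lambda_0\le\lambda<1$, then $z_t$ converges to an equilibrium $z_\infty$, and $\sup_t\lambda^{-t}\|z_t-z_\infty\|<\infty$.

**When $\beta_1$ is larger than $\beta_2$.** On a bilinear game the drift reverses.

**Theorem 3.4 (Divergence).** Let $\beta_1>\beta_2$, let $f$ be bilinear, and let $\eta_t=\eta$. If $D(z_0)\ge C\eta$, then

$$D(z_t)\ge c\eta\sqrt{t\log t}\qquad\text{for all }t\ge1 .$$

In particular, Optimistic Adam diverges for these betas. Its look-ahead contributes $O(\eta)$ to the energy balance of a window, whereas the contribution of memory carries an unbounded logarithm.

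**Sharpness.** The following is proved in Appendix E.

**Proposition 3.5 (The game $xy$).** Let $f=xy$ and $\eta_t=\eta$.

(a) If $N:=D(z_a)/\eta\ge C$, then $D(z_t)/D(z_a)\in[1/4,4]$ for $a\le t\le a+cN^2/\log N$.

(b) If $\beta_1=\beta_2$, $\xi_t=0$ and $D(z_0)\ge C\eta$, then $D(z_t)\to\infty$.

By (a), changing the distance from $N\eta$ by a factor greater than four takes $\Omega(N^2/\log N)$ steps. So neither the time in Theorem 3.3(a) nor the growth rate in Theorem 3.4 can be improved in general. Part (b) settles the boundary case. Taking $\Lambda=\max\{1,\sqrt\epsilon/\eta\}$, we obtain the following characterization.

**Corollary 3.6.** Fix $\eta>0$, $\epsilon\ge0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. Simultaneous Adam stays at bounded distance from the equilibria, on every nondegenerate bilinear game and from every initial point, if and only if $\beta_1<\beta_2$.

**Takeaway.** In a game dominated by rotation, $\beta_1$ should be strictly smaller than $\beta_2$, as it is in the customary GAN settings. Any fixed gap suffices, and $\beta_2$ need not approach one as the step size shrinks.

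The results have three limitations. The constants come from nested inductions and grow very quickly with $d$, so the rates are sharp in $\eta$, $t$ and the initial distance only. Degenerate payoff matrices are not covered, and equal betas are treated only on $xy$. Finally, the constants depend on $\Lambda$, so we obtain no useful radius when the gradient noise or $\sqrt\epsilon$ is much larger than the step size.

## Appendix A: Main Theorems

We fix the notation for the proofs and then state Theorems 3.1 and 3.2 in full.

**Secant matrices.** If $f$ is bilinear, let $\mathcal M:=\{J_A\}$. Otherwise let

$$\mathcal M:=\{P+J_A:\ P=P^\top,\ 0\preceq P\preceq LI,\ A\in\mathcal A\}.$$

This set is compact. Averaging the Jacobian of $F$ over a segment shows that, for any $z,z'$, we have $F(z)-F(z')=M(z-z')$ for some $M\in\mathcal M$.

When $p=q$, every $M\in\mathcal M$ is invertible. Indeed, $Mw=0$ gives $w^\top Pw=0$, hence $Pw=0$, hence $J_Aw=0$ and $w=0$. By compactness in this case, and by linearity in the bilinear case,

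$$c\,D(z)\le\|F(z)\|_1\le C\,D(z).\tag{2}$$

**Blocks.** All time intervals consist of integers. An interval $[t_0,t_1]$ is a *block* if

$$\eta_{t_1}\ge\Big(1-\frac1{2\log(3+t_1-t_0)}\Big)\eta_{t_0}.$$

For constant steps, every interval is a block. Fix a block and put

$$G:=L\sqrt d\,U+2\Lambda,\qquad h_t:=\frac{g_t}{G\eta_{t_0}},\qquad H_t:=\|h_t\|_1,\qquad\gamma_t:=\frac{\eta_t}{\eta_{t_0}} .$$

By (1), $\|g_{t+1}-g_t\|_\infty\le G\eta_t$ for every $t$. Inside the block we therefore have

$$\tfrac12\le\gamma_t\le1,\qquad\|h_{t+1}-h_t\|_\infty\le1,\qquad|H_{t+1}-H_t|\le d .$$

**Windows.** A *window* is a subinterval $[a,b]$ of the block. Its length is $n=b-a$, and $\Delta$ denotes the value of a quantity at $b$ minus its value at $a$. Coordinate $j$ is *calm* on the window if

$$\sum_{t=a}^b h_{t,j}^{-2}\le1,$$

and *active* otherwise. A calm coordinate is calm on every subwindow. It has modulus at least $1$ throughout, and hence a constant sign $\sigma_j$.

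For $n\ge1$, define

$$\Gamma:=\sum_{t=a}^{b-1}\gamma_t\in[n/2,n],\qquad\bar u:=\frac1\Gamma\sum_{t=a}^{b-1}\gamma_tu_t .$$

Since $\Delta z=-\eta_{t_0}\Gamma\bar u$, there is $M\in\mathcal M$ such that

$$\Delta h=-\frac\Gamma GM\bar u+O(1).\tag{3}$$

All constants below are uniform over blocks and windows.

**Theorem A.1 (Energy balance).** Consider a window of length $n\ge1$.

(a) Every calm coordinate satisfies $\Gamma\bar u_j=\sigma_j\big(\Gamma+\kappa\,\Delta\log|h_j|\big)+O(1)$.

(b) Let $S\subset[d]$ contain all active coordinates. Let $r\ge1$ bound $|h_{a,j}|$ and $|h_{b,j}|$ for all $j\in S$. Then

$$\Delta H=-\frac\Gamma G\,\bar u^\top M\bar u-\frac\kappa\Gamma\sum_{j\notin S}\Delta|h_j|\;\Delta\log|h_j|+O(r).$$

**Theorem A.2 (Drift).** Suppose that $\kappa>0$, or that $\kappa<0$ and $f$ is bilinear. Put $E_t:=\operatorname{sign}(\kappa)H_t$. There are constants $R_0,C_0,C_3\ge2$ and $c_3>0$ such that every window $[a,b]$ satisfies the following.

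(a) If $\kappa>0$, then $H_b\le\max\{H_a,R_0\}+C_0$. If $\kappa<0$ and $H_a\ge R_0$, then $H_b\ge H_a-C_0$.

(b) If $H_a\ge R_0$ and $b-a=\lceil C_3H_a\rceil$, then $\Delta E\le-c_3\log H_a\le-1$.

## Appendix B: Proof of Theorem A.1

We write the update of a calm coordinate as its sign plus a telescoping term and a summable error.

*Proof of (a).* Drop the index $j$. Let $m_t:=\sum_k\mu_{t,k}h_k$ and $\tilde m_t:=\sum_k\nu_{t,k}h_k$, with $m_{-1}=\tilde m_{-1}:=h_0$.

For $t$ in the block, Assumption 2.4 gives $|h_{t-k}-h_t|\le\Lambda k\beta^{-k/4}$. Both families of weights are at most $\beta^k$ at lag $k$. Hence $m_t$, $m_{t-1}$, $\tilde m_t$ and $\tilde m_{t-1}$ all equal $h_t+O(1)$, and

$$\sum_k\nu_{t,k}h_k^2+\frac{\epsilon}{G^2\eta_{t_0}^2}=h_t^2+2h_t(\tilde m_t-h_t)+O(1).$$

When $|h_t|$ exceeds a large constant, expanding the inverse square root gives

$$u_t=\operatorname{sign}h_t+\frac{m_t-\tilde m_t}{|h_t|}+O(h_t^{-2}).\tag{4}$$

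For smaller nonzero $h_t$, the same formula follows from (1).

Put $\ell_i:=\beta_i/(1-\beta_i)$, so that $\kappa=\ell_2-\ell_1$. The recursion $m_t=(1-\mu_{t,t})m_{t-1}+\mu_{t,t}h_t$ rearranges to

$$m_t-h_t=-\ell_1(1-\beta_1^t)(m_t-m_{t-1}).$$

The same identity holds for $\tilde m$ with $\ell_2$ and $\beta_2$. Define $w_t:=\ell_2\tilde m_{t-1}-\ell_1m_{t-1}-\kappa h_t$, which is $O(1)$. Subtracting the two identities yields

$$m_t-\tilde m_t=\kappa(h_{t+1}-h_t)+w_{t+1}-w_t+O(\beta^t).$$

For $a\le t<b$, calmness implies $h_{t+1}/h_t\in[1/2,2]$. Consequently,

$$\frac{h_{t+1}-h_t}{|h_t|}=\sigma\log\frac{|h_{t+1}|}{|h_t|}+O(h_t^{-2}),\qquad\frac{w_{t+1}}{|h_t|}=\frac{w_{t+1}}{|h_{t+1}|}+O(h_t^{-2}).$$

With $\phi_t:=\kappa\sigma\log|h_t|+w_t/|h_t|$, formula (4) becomes

$$u_t=\sigma+\phi_{t+1}-\phi_t+O(h_t^{-2}+\beta^t).$$

Multiply by $\gamma_t$ and sum. The errors total $O(1)$ by calmness, so

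$$\Gamma\bar u=\sigma\Gamma+\Delta\phi-\sum_{t=a}^{b-1}(1-\gamma_t)(\phi_{t+1}-\phi_t)+O(1).$$

The weights $1-\gamma_t$ are monotone and lie in $[0,1/(2\log(3+n))]$. The oscillation of $\phi$ on the window is $O(\log(3+n))$. Summation by parts therefore bounds the last sum by $O(1)$. Finally, $\Delta\phi=\kappa\sigma\,\Delta\log|h|+O(1)$. ∎

*Proof of (b).* Write

$$\Delta H=\langle\bar u,\Delta h\rangle+\sum_j\big(\Delta|h_j|-\bar u_j\Delta h_j\big).$$

By (3), the first term equals $-(\Gamma/G)\bar u^\top M\bar u+O(1)$. Each summand with $j\in S$ is $O(r)$.

For $j\notin S$, we have $\sigma_j\Delta h_j=\Delta|h_j|$ and $|\Delta h_j|\le n\le2\Gamma$. By part (a), the summand equals $-(\kappa/\Gamma)\,\Delta|h_j|\,\Delta\log|h_j|+O(1)$. ∎

## Appendix C: Proof of Theorem A.2

Under the hypotheses of the theorem, $\bar u^\top M\bar u\ge0$, with equality when $\kappa<0$. Theorem A.1(b) thus gives, for some constant $C_1$,

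$$\Delta E\le-\frac n{2G}\,\bar u^\top M\bar u-\frac{|\kappa|}n\sum_{j\notin S}\Delta|h_j|\;\Delta\log|h_j|+C_1r.\tag{5}$$

Every product in the sum is nonnegative. We first bound the speed of calm coordinates from below. We then use (5) in two inductions on the number of active coordinates.

### C.1 The Speed of Calm Coordinates

Call $S\subset[d]$ *determining* if $S=[d]$, or if $f$ is bilinear and no nonzero vector in the range of $J_A$ vanishes on $S$. For such a set, $\|F(z)\|_1\le C\|F(z)_S\|_\infty$ for all $z$.

**Lemma C.1 (Transversality).** There is $\theta>0$ with the following property. Suppose $S$ is not determining, $M\in\mathcal M$, $\|u\|_\infty\le U$, and

$$u^\top Mu\le\theta,\qquad|(Mu)_j|\le\theta\ \ (j\in S),\qquad\big||u_j|-1\big|\le\theta\ \ (j\notin S).$$

Then $|(Mu)_j|>\theta$ for every $j\notin S$.

*Proof.* Suppose not. Let $\theta\to0$ and pass to a convergent subsequence of counterexamples with the same set $S$ and the same violating index $j\notin S$. In the limit, $M=P+J_A$ and $u^\top Pu=0$, where $P=0$ in the bilinear case. Hence $Mu=J_Au$. Writing $u=(u_x,u_y)$, the vector $(Au_y,-A^\top u_x)$ vanishes on $S\cup\{j\}$, and all entries of $u$ outside $S$ are $\pm1$.

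Split $S$ into $S_x$ and $S_y$ according to the player. By symmetry, assume that $j$ is an $x$-coordinate. Definition 2.1(ii), applied to $A^\top u_x$, gives $|S_y|\le|S_x|$. If some $y$-coordinate were outside $S$, the same condition applied to $Au_y$ would give $|S_x|+1\le|S_y|$, which is impossible.

Thus $q=|S_y|\le|S_x|<p$, and $f$ is bilinear by Assumption 2.2. If a vector $(Ay,-A^\top x)$ vanishes on $S$, then its second block is zero and $Ay$ has at least $q$ zero entries. Definition 2.1(i) gives $y=0$. So $S$ is determining, a contradiction. ∎

**Lemma C.2 (Speed).** There are constants $C_2\ge1$ and $c_2>0$ with the following property. If $S$ and $r$ are as in Theorem A.1(b) and $n\ge C_2r$, then at least one of these alternatives holds:

(i) $H_a\le C_2(1+\|h_{a,S}\|_\infty)$;

(ii) $\Delta E\le-c_2n$;

(iii) $S\ne[d]$, and $|\Delta h_j|\ge c_2n$ for every $j\notin S$.

*Proof.* Take $c_2=\theta/(4G)$ and $C_2$ large. If $S$ is determining, then (i) holds. If $\bar u^\top M\bar u>\theta$, then (5) gives (ii).

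In the remaining case, (3) gives $|(M\bar u)_j|=O(r/n)$ for $j\in S$. Theorem A.1(a) gives $|\bar u_j-\sigma_j|=O(\log(3+n)/n)$ for $j\notin S$. Both bounds are at most $\theta$ when $C_2$ is large. Lemma C.1 and (3) then yield $|\Delta h_j|\ge\theta n/(2G)-O(1)\ge c_2n$ for every $j\notin S$. ∎

### C.2 Gains and Losses

Call a window *$R$-high* if $H_t\ge R$ throughout. Call it *$r$-clean* if every active coordinate has modulus at most $r$ throughout. Both properties pass to subwindows.

**Lemma C.3 (A large excursion produces a large gain).** For every $K\ge1$ there are $\rho,R\ge1$ such that every $R$-high window that is not $\rho$-clean has a subwindow with $\Delta E\le-K$.

*Proof.* We construct constants $\rho_k,R_k$ that work for windows with at most $k$ active coordinates. For $k=0$ the claim is vacuous, and we take both constants equal to $1$.

For the inductive step, put $r:=\rho_{k-1}$ and $n_0:=\lceil\max\{C_2r,K/c_2\}\rceil$. Choose $R_k>\max\{R_{k-1},C_2(1+r)\}$. The constant $\rho_k\ge1$ is chosen at the end. Let $I$ be an $R_k$-high window with at most $k$ active coordinates. Suppose that $j$ is active on $I$ and that $|h_{t^*,j}|>\rho_k$ for some $t^*\in I$.

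Let $I'$ be a maximal subwindow of $I$ that contains $t^*$ and on which $j$ is calm. We claim that

$$\sum_{t\in I'}h_{t,j}^{-2}\ge\frac15.\tag{6}$$

Since $I'\ne I$, adding a neighbor of some endpoint of $I'$ makes the sum exceed $1$. If $|h_j|<2$ at that endpoint, (6) is immediate. Otherwise the added term is at most four times the endpoint term, and (6) follows again.

The window $I'$ has at most $k-1$ active coordinates. If it is not $r$-clean, the inductive hypothesis finishes the proof.

Otherwise, apply Lemma C.2 to its subwindows of length at least $n_0$, with $S$ the active set of $I'$. The choice of $R_k$ excludes (i). If (ii) ever occurs, we are done because $c_2n_0\ge K$. We may therefore assume that

$$|h_{t,j}-h_{s,j}|\ge c_2|t-s|\qquad\text{for all }s,t\in I'\text{ with }|t-s|\ge n_0.\tag{7}$$

Let $s^*$ minimize $|h_{t,j}|$ over $I'$, and call the minimum $h_{\min}\ge1$. By (6), (7) and the constant sign of $h_j$ on $I'$,

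$$\frac15\le\frac{2n_0}{h_{\min}^2}+2\sum_{i\ge1}\frac1{(h_{\min}+c_2i)^2}\le\frac{2n_0+2/c_2}{h_{\min}} .$$

So $h_{\min}\le Q:=10(n_0+1/c_2)$, and $Q$ does not depend on $\rho_k$.

If $\rho_k\ge Q+n_0$, the window between $s^*$ and $t^*$ has length at least $n_0$. On this window, (5) and (7) give

$$\Delta E\le-|\kappa|c_2\log(\rho_k/Q)+C_1r.$$

The right side is at most $-K$ once $\rho_k$ is large enough. ∎

**Lemma C.4 (Losses do not accumulate).** There are constants $C_0$ and $R$ such that $\Delta E\le C_0$ on every $R$-high window.

*Proof.* We show by induction that $\Delta E\le B_k$ on all sufficiently high windows with at most $k$ active coordinates. For $k=0$, apply (5) with $S=\varnothing$ and $r=1$, which gives $B_0=C_1$.

For the inductive step, take $\rho$ from Lemma C.3 with $K=2(B_{k-1}+d)$. Raise the height threshold so that both that lemma and the inductive hypothesis apply. Consider a high window whose active set $S$ has $k$ elements. Call a time $t$ *small* if $\|h_{t,S}\|_\infty\le\rho$.

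Between the first and last small times, if there are any, $E$ increases by at most $C_1\rho$ by (5). The rest consists of at most two windows without small times, each attached by a single step. It suffices to prove that $\Delta E\le B_{k-1}$ on a subwindow without small times. We can then take

$$B_k=C_1\rho+2(B_{k-1}+d).$$

Cut such a subwindow greedily. Let $a_0$ be its left endpoint, and let $a_{i+1}$ be the first time in it for which all of $S$ is active on $[a_i,a_{i+1}]$. At time $a_i$, some coordinate of $S$ has modulus greater than $\rho\ge1$. It follows that $a_{i+1}>a_i$ and that $[a_i,a_{i+1}]$ is not $\rho$-clean. By Lemma C.3, this piece contains a subwindow with $\Delta E\le-K$.

On the other hand, $[a_i,a_{i+1}-1]$ has at most $k-1$ active coordinates. So $E$ increases by at most $B_{k-1}+d$ on every subwindow of $[a_i,a_{i+1}]$. Applying this before and after the subwindow that gains $K$, we get

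$$E_{a_{i+1}}-E_{a_i}\le2(B_{k-1}+d)-K=0.$$

The piece left after the last cut has at most $k-1$ active coordinates, so it contributes at most $B_{k-1}$. ∎

From now on, fix $\rho$ from Lemma C.3 with $K=2C_0+1$. Fix $R>C_2(1+\rho)$ large enough for both lemmas. Applying Lemma C.4 before and after the subwindow supplied by Lemma C.3 gives

$$\Delta E\le-1\quad\text{on every }R\text{-high window that is not }\rho\text{-clean}.\tag{8}$$

**Lemma C.5 (Logarithmic gain).** Fix a coordinate $j$ and put $W_t:=\log\max\{1,|h_{t,j}|\}$. Every $R$-high window satisfies $\Delta E\le C-c|\Delta W|$.

*Proof.* Note that $|W_{t+1}-W_t|\le1$. First suppose that the window is $\rho$-clean. If $j$ is active or $n<C_2\rho$, then $\Delta W=O(1)$ and Lemma C.4 suffices.

Otherwise, apply Lemma C.2 with $S$ the active set and $r=\rho$. The choice of $R$ excludes (i). Alternative (ii) gives $\Delta E\le-c_2|\Delta W|$. Alternative (iii) and (5) give $\Delta E\le C_1\rho-|\kappa|c_2|\Delta W|$.

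Now cut a general $R$-high window greedily, ending each piece as soon as it fails to be $\rho$-clean. Windows of length zero are clean, so each complete piece is a clean window plus one step. It therefore satisfies $\Delta E\le C'-c'|\Delta W|$ for some constants $C',c'$. By (8), it also satisfies $\Delta E\le-1$. Adding $C'$ times the second inequality to the first yields

$$\Delta E\le-\frac{c'}{1+C'}\,|\Delta W|.$$

Sum over the complete pieces and apply the clean case to the remainder. ∎

### C.3 Conclusion

*Proof of Theorem A.2(a).* We prove the assertion with $R':=R+d+C_0$ in place of $R_0$. It then holds for every $R_0\ge R'$.

Let $\kappa>0$. If the window is $R$-high, use Lemma C.4. If $H_b<R$, there is nothing to prove. Otherwise, apply Lemma C.4 starting one step after the last time at which $H_t<R$. At that starting time, $H$ is below $R+d$.

Let $\kappa<0$ and $H_a\ge R'$. As long as $[a,t]$ is $R$-high, Lemma C.4 gives $H_t\ge H_a-C_0\ge R+d$, and hence $H_{t+1}\ge R$. So the whole window is $R$-high, and the claim follows. ∎

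*Proof of Theorem A.2(b).* Take $C_3:=\max\{2C_2,5/c_2\}$, write $H:=H_a$, and let $R_0\ge4R'$ be large.

Suppose first that $H_t\notin[H/2,2H]$ at some time $t$ in the window. By part (a), $H_t<H/2$ if $\kappa>0$, and $H_t>2H$ if $\kappa<0$. Applying part (a) on $[t,b]$, with threshold $R'$, gives $\Delta E\le-H/2+C_0$. This is sufficient.

Otherwise, the window is $R$-high and all coordinates are bounded by $2H$. Apply Lemma C.2 with $S$ the active set and $r=2H$. Alternative (iii) is impossible, since $c_2n\ge5H$. Alternative (ii) is sufficient.

Under (i), some active coordinate $j$ has $|h_{a,j}|\ge H/C_2-1$. Being active, it also has $|h_{t,j}|<\sqrt{n+1}=O(\sqrt H)$ at some time $t$ in the window. Lemma C.5 on $[a,t]$ and Lemma C.4 on $[t,b]$ give

$$\Delta E\le O(1)-\frac c2\log H .$$

Choosing $c_3$ small and then $R_0$ large completes the proof. ∎

## Appendix D: Proof of Theorems 3.3 and 3.4

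A *stage* is a window of the kind in Theorem A.2(b).

### D.1 Constant Step Sizes

Here $G\eta H_t=\|F(z_t)\|_1+O(\eta)$, so by (2) it suffices to study $H_t$. Put $a_0=0$, and put $a_{i+1}=a_i+\lceil C_3H_{a_i}\rceil$ as long as $H_{a_i}\ge R_0$.

By Theorem A.2(b), the sequence $H_{a_i}$ is monotone, with steps of size at least $c_3\log H_{a_i}$. Therefore $O(2^k/k)$ stages start in $[2^k,2^{k+1})$, and each of them has length $O(2^k)$. Summing over $k$ shows that, for $X\ge2$,

$$\text{the stages with }H_{a_i}\le X\text{ have total length }O(X^2/\log X).\tag{9}$$

*Proof of Theorem 3.3(a).* We have $H_0=O(N)$, so Theorem A.2(a) gives $H_t=O(N)$ for all $t$. By (9), $H_t$ falls below $R_0$ within $O(N^2/\log N)$ steps. By Theorem A.2(a), it then remains at most $R_0+C_0$. ∎

*Proof of Theorem 3.4.* The hypothesis makes $H_0$ larger than $R_0$ and any other prescribed constant. So the stages continue indefinitely, and $H_{a_i}$ increases. Let $t\in[a_i,a_{i+1}]$ and $X:=H_{a_i}$. By (9), $t=O(X^2/\log X)$, which implies $X\ge c\sqrt{t\log t}$. Theorem A.2(a) gives $H_t\ge X-C_0\ge X/2$. ∎

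### D.2 Decaying Step Sizes

Let $\kappa>0$ and $Y_t:=\|g_t\|_1$. There are constants $C_4,c_4$ such that every block $[a,b]$ satisfies

$$\max_{a\le t\le b}Y_t\le Y_a+C_4\eta_a,\qquad Y_b\le C_4\eta_a+\max\Big\{0,\ Y_a-\frac{c_4\eta_a^2(b-a)}{Y_a}\Big\}.\tag{10}$$

The last maximum is read as zero when $Y_a=0$.

The first inequality follows from Theorem A.2(a). For the second, run consecutive stages from time $a$. If $H$ is below $R_0$ at some stage boundary, including $a$, then $H_b\le R_0+C_0$. Otherwise, at least $\lfloor(b-a)/(2C_3H_a)\rfloor$ stages are completed. Each lowers $H$ by at least $1$, and the remainder raises it by at most $C_0$. Multiplying by $G\eta_a$ gives (10).

*Proof of Theorem 3.3(b).* Starting from a large $t_0$, set $t_{i+1}=t_i+\lfloor t_i/\log^2t_i\rfloor$. The relative change of the step size on $[t_i,t_{i+1}]$ is at most $1/\log^2t_i$, so these intervals are blocks. Each range $[2^k,2^{k+1}]$ contains $O(k^2)$ of the times $t_i$. Since $0<\alpha\le1/2$,

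$$\sum_i\eta_{t_i}<\infty,\qquad\sum_i\eta_{t_i}^2(t_{i+1}-t_i)\ge\sum_{t\ge t_0}\eta_t^2=\infty .$$

By the first inequality in (10), $Y_{t_i}$ has a finite limit. If the limit were positive, the maximum in the second inequality would be attained by its second argument for all large $i$. Summing would then force $Y_{t_i}\to-\infty$, which is impossible.

So the limit is zero, and the first inequality gives $Y_t\to0$. Since $\xi_t\to0$, (2) yields $D(z_t)\to0$. ∎

*Proof of Theorem 3.3(c).* Put

$$K:=\max\{\|F(z_0)\|_1/\eta+d\Lambda,\ 2C_4\},\qquad n:=\lceil K^2/c_4\rceil.$$

Choose $\lambda_0\in[\beta^{1/4},1)$ so close to one that all intervals of length $n$ are blocks whenever $\lambda\ge\lambda_0$.

We have $Y_0\le K\eta_0$. If $Y_a\le K\eta_a$, then (10) gives

$$Y_{a+n}\le C_4\eta_a\le2C_4\eta_{a+n}\le K\eta_{a+n}.$$

By induction, $Y_{in}\to0$ as $i\to\infty$. By (1), the iterates converge to a point $z_\infty$ with $\|z_t-z_\infty\|_\infty\le U\eta\lambda^t/(1-\lambda)$. Continuity of $F$ gives $F(z_\infty)=0$. ∎

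## Appendix E: Proof of Proposition 3.5

Here $F(x,y)=(y,-x)$, so each gradient coordinate is moved by the update of the other.

*Proof of (a).* Consider a window starting at a time $s$ with $H:=H_s$ large, and of length at most $H/8$. The coordinate that is larger in modulus at time $s$ stays above $H/4$ in modulus, so it is calm. By (4), its update equals a fixed sign plus $O(1/H)$.

The other coordinate is therefore within $O(1)$ of a monotone sequence whose steps have size at least $1/(2G)$. After removing $O(1)$ consecutive times, at most two windows remain, and this coordinate is calm on each of them. Theorem A.1(b) with $S=\varnothing$ bounds $|\Delta H|$ on each by $O(\log H)$. The removed times contribute $O(1)$.

Thus $H_t$ needs $\Omega(H_a/\log H_a)$ windows, each of length $\Omega(H_a)$, to leave $[H_a/2,2H_a]$. The claim follows from $G\eta H_t=\|z_t\|_1+O(\eta)$ and $D(z)\le\|z\|_1\le\sqrt2D(z)$. ∎

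*Proof of (b).* In this proof, normalize by $\eta$, so that $h_t=g_t/\eta$ and $H_t=\|h_t\|_1$. Then

$$h_{t+1}-h_t=(-u_{t,2},u_{t,1}),\qquad\langle u_t,h_{t+1}-h_t\rangle=0 .$$

Equal betas give $|u_{t,j}|\le1$ and $m_t=\tilde m_t$. Hence (4) becomes $u_{t,j}=\operatorname{sign}h_{t,j}+O(h_{t,j}^{-2})$. Fix a large $X$. While $H_t$ is much larger than $X$, the motion alternates between two phases.

In an *outer phase*, both coordinates have modulus at least $X$. They move monotonically at speeds in $[1/2,1]$, one of them toward zero. Each step changes $H$ by $O(h_{t,1}^{-2}+h_{t,2}^{-2})$. The whole phase therefore changes $H$ by $O(1/X)$.

In a *crossing*, one coordinate passes through $(-X,X)$ in $O(X)$ steps. Call it $w_t$, and assume by symmetry that it increases. Below, $o(1)$ refers to $\min\{t,H_t\}\to\infty$ with $X$ fixed.

The last $\min\{t,\lfloor H_t/4\rfloor\}$ increments of $w$ equal $1+O(H_t^{-2})$, and all earlier increments are bounded by $1$ in modulus. So the weighted mean of its history is $w_t-\ell+o(1)$, where $\ell=\beta/(1-\beta)>0$. The weighted variance is $\beta/(1-\beta)^2+o(1)$. Its update therefore equals $\Phi'(w_t)+o(1)$, where

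$$\Phi(w):=\Big((w-\ell)^2+\frac\beta{(1-\beta)^2}+\frac\epsilon{\eta^2}\Big)^{1/2}.$$

By orthogonality, the modulus of the other coordinate changes in one step by $-\Phi'(w_t)(w_{t+1}-w_t)+o(1)$. Since $\Phi$ is convex, the crossing satisfies

$$\Delta H\ge\Delta\big(|w|-\Phi(w)\big)-o(1)=2\ell-O(1/X)-o(1).$$

Choose $X$ large, and then choose thresholds for $t$ and $H_t$ beyond which an outer phase followed by a crossing raises $H$ by at least $\ell$. Within such a pair of phases, $H$ varies by $O(X)$. Before the time threshold, it varies by at most $2$ per step. If $H_0$ is large enough, $H_t$ therefore never falls below its threshold, and it tends to infinity. ∎
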